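\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\xb}{\bar{x}}
\newcommand{\ub}{\bar{u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\step}[2]{\medskip\noindent{\bf Step #1:} \emph{#2}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title[Sharp rates for the penalization of state constraints]
{Sharp Rates of Penalization for Optimal Control Problems with State and Mixed Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 49K15, 49K40; Secondary: 34A60}
\keywords{state constraints, mixed constraints, exact penalty, multiplier measure}

\begin{document}

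\begin{abstract}
We determine how fast the integral penalization of a state constraint $h\le0$
converges for nonsmooth control problems with mixed constraints. The velocity
sets are convex and Lipschitz, $h$ is semiconvex, and the minimizer is strict,
normal and off the boundary at its endpoints. Although trajectories are merely
Lipschitz, the penalty $i\int h^+$ has error $O(i^{-2})$. A penalty
$i\int\psi(h)$ is exact for all such problems if and only if
$\psi(s)\ge c\sqrt s$ for small $s>0$. For fully convex problems we find the
worst rate compatible with any given multiplier measure. For constraints of
order at least two we express the coefficient of $i^{-2}$ through the atoms of
the multiplier.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the error made when a pure state constraint is replaced by
an integral penalty. We work with the problem
$$(P)\quad\left\{\begin{array}{ll}
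\text{Minimize } l(x(a),x(b))&\\
\text{subject to}&\\
\quad \dot x(t)=f(t,x(t),u(t))&\text{a.e. } t\in[a,b]\\
\quad h(t,x(t))\le 0&\text{for all } t\in[a,b]\\
\quad (x(t),u(t))\in S(t)&\text{a.e. } t\in[a,b]\\
\quad (x(a),x(b))\in E,&
\end{array}\right.$$
where $x\colon[a,b]\to\R^n$ is absolutely continuous and $u\colon[a,b]\to\R^k$
is measurable. Our \emph{basic hypotheses} are that $f$ and the graph of $S$ are
$\mathcal L\times\mathcal B$ measurable, that $l$ is locally Lipschitz and that
$E$ is closed.

We fix a \emph{strict strong local minimum} $(\xb,\ub)$. Thus, for some
$\eps>0$, every admissible process with $0<\|x-\xb\|_\infty\le\eps$ has a larger
cost. A \emph{penalty} is a continuous nondecreasing function
$\psi\colon\R\to[0,\infty)$ that vanishes exactly on $(-\infty,0]$. For real
$i>0$, let $(P_i)$ be the problem of minimizing
$$l(x(a),x(b))+i\int_a^b\psi(h(t,x(t)))\,dt$$
subject to $\|x-\xb\|_\infty\le\eps$ and to all the constraints of $(P)$ except
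the state constraint. If $x_i$ is any optimal arc for $(P_i)$, the \emph{gap}
and the \emph{violation} are
$$\eps_i=l(\xb(a),\xb(b))-\inf (P_i),\qquad \delta_i=\max_t h^+(t,x_i(t)).$$

Biswas and de Pinho \cite{BdP11} derive a maximum principle for $(P)$ by
applying the results of \cite{CdP10} to such problems with $\psi(s)=s^+$. The
method goes back to Vinter and Pappas \cite{VP}; see also \cite{DFF,BdP15}. It
rests on the fact that $\eps_i\to0$ when the velocity sets are convex, and it
produces the multiplier measure as a limit of measures with bounded densities.
The convergence $\eps_i\to0$ comes from compactness and has no rate attached.
We ask what the rate is, and how it is related to the multiplier.

Earlier quantitative results are of two kinds. The first concerns exactness.
The penalty $i\int h^+$ is exact for smooth, strongly convex variational
problems \cite{CCC}. Dolgopolik \cite{Dol} shows that $\|h^+\|_{L^\infty}$ is
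exact under a constraint qualification, and that $\|h^+\|_{L^p}$ is exact for
convex problems with a multiplier in $L^{p'}$. In general $i\int h^+$ is not
exact, as has long been known in semi-infinite programming \cite{CG}.

The second kind gives rates by interpolation. The closest work we know is that
of Hinterm\"uller, Schiela and Wollner \cite{HSW} on quadratic penalties, where
the exponent is dictated by the smoothness of the state and improves under
further conditions on the approximate multipliers. For $\psi(s)=(s^+)^r$ on an
interval, this method gives $O(i^{-1/r})$ when $h(t,x_i(t))$ is uniformly
Lipschitz, and $O(i^{-2/(2r-1)})$ when it has uniformly bounded second
derivatives. For $(P)$ only the first bound is available, since the controls
may jump or chatter.

We prove that the second rate holds all the same (Theorem \ref{rate}). In
particular $\eps_i=O(i^{-2})$ for the penalty of \cite{BdP11}, and
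$i\int\sqrt{h^+}$ is exact. Nothing is assumed about the regularity of the
controls, the order of the constraint or the structure of the contact set, and
no second order condition is used. For fully convex problems, Theorem
\ref{convex} bounds $\eps_i$ by an explicit functional of the multiplier, and
the bound is attained for every measure, up to constants and a doubling of $i$.
A multiplier of dimension $d$ gives the exponent $(2-d)/(1-d)$. Theorem
\ref{constant} computes the coefficient of $i^{-2}$ for constraints of order at
least two. In the fully convex case it also shows which multipliers the
penalization can select.

These results need more hypotheses than the maximum principle does. Besides
normality, we require Lipschitz dependence on time, semiconvexity of $h$, and
inactivity of the state constraint at the endpoints. Remark \ref{needed} shows
that none of these three can be dropped.

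\section{Preliminaries}

We write $\B$ for the closed unit ball, $d_A$ for the distance to a set $A$, and
$s^+=\max\{s,0\}$. The Lebesgue measure of $G\subset\R$ is $|G|$. Other measures
are finite, nonnegative and Borel, and $|\mu|$ is the total mass of $\mu$. The
symbols $N^L$, $\partial^L$ and $\partial^C$ stand for the limiting normal cone
and the limiting and Clarke subdifferentials; see \cite{Cla,Vin}. The letter $C$
denotes constants that do not depend on $i$.

An \emph{arc} is an absolutely continuous function $x\colon[a,b]\to\R^n$. We put
$$l[x]=l(x(a),x(b)),\qquad h[x](t)=h(t,x(t)),\qquad \eta_i=h[x_i].$$
On the tube $T=\{(t,x): t\in[a,b],\ |x-\xb(t)|\le\eps\}$, the velocity set and
the Hamiltonian are
$$F(t,x)=\{f(t,x,u):(x,u)\in S(t)\},\qquad
H(t,x,q)=\sup_{v\in F(t,x)}\langle q,v\rangle .$$
A \emph{trajectory} is an arc with graph in $T$ such that
$\dot x(t)\in F(t,x(t))$ a.e. Let $X$ be the set of trajectories with
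$(x(a),x(b))\in E$. By measurable selection, $X$ is the set of arcs admissible
for $(P_i)$. For an arc $y$ with graph in $T$ we set
$$\rho(y)=\int_a^b d_{F(t,y(t))}(\dot y(t))\,dt .$$

\section{Auxiliary Results}

The following hypotheses are in force from now on.
\begin{itemize}
\item[\bf{[C]}] $F(t,x)$ is nonempty, compact and convex for all $(t,x)\in T$.
\item[\bf{[A1]}] There is $k_F$ such that
$F(t,x)\subset F(s,y)+k_F(|t-s|+|x-y|)\B$ on $T$.
\item[\bf{[A2]}] There is $k_h\ge0$ such that $h(t,x)+k_h(t^2+|x|^2)$ is convex
on $\R\times\R^n$.
\end{itemize}
For autonomous $f$ and $S$, the hypotheses of \cite{BdP11} imply [A1] on a
smaller tube. Indeed, their bounded slope and compactness conditions make
$x\mapsto\{u:(x,u)\in S\}$ locally Lipschitz, by Mordukhovich's criterion
\cite[Chapter 9]{RW}. Since only the values of $h$ on $T$ matter, [A2] covers
the maximum of finitely many $C^2$ constraints.

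Under these hypotheses $F$ is bounded by a constant $M$, and the set of
trajectories is compact in the uniform norm. Hence $(P_i)$ has a solution. The
multifunction $\partial_xh:=\partial^C_xh$ has closed graph in $(t,x)$, so it
coincides with the set $\bar\partial_xh$ of \cite{BdP11}. We write $\partial^CH$
for the Clarke subdifferential in $(x,q)$. For $|x-\xb(t)|<\eps$,
\begin{equation}\label{ham}
(\zeta,v)\in\partial^CH(t,x,q)\ \Longrightarrow\
|\zeta|\le k_F|q|,\quad v\in F(t,x),\quad \langle q,v\rangle=H(t,x,q).
\end{equation}
If $H$ is concave in $x$, then $\zeta$ is also a supergradient of $H(t,\cdot,q)$
at $x$. These assertions hold at points of differentiability and are preserved
by limits and convex combinations.

We use the Hamiltonian inclusion for convex velocity sets in the form below.
The integral cost is reduced to an endpoint cost by adding a state.

\begin{theorem}[{\cite[Section 10.4]{Vin}; see also \cite[Chapter 3]{Cla}}]
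\label{HI}
Let $g$ be locally Lipschitz and $E'$ closed. Let $L(t,x)$ be continuous, and
Lipschitz in $x$ on $T$, and let $\beta(t)$ be continuous. Suppose that $z$,
with $\|z-\xb\|_\infty<\eps$, minimizes $g(x(a),x(b))+\int_a^bL(t,x(t))\,dt$
over the trajectories with $(x(a),x(b))\in E'$ and $h[x]\le\beta$. Then there
are an arc $p$, a Borel function $\gamma$, a measure $\mu$ and $\lambda_0\ge0$,
with $\|p\|_\infty+|\mu|+\lambda_0>0$, such that
\begin{gather}
(-\dot p(t),\dot z(t))\in\partial^CH(t,z(t),q(t))
 -\lambda_0\,\partial^C_xL(t,z(t))\times\{0\}\quad\text{a.e.},\label{m1}\\
(p(a),-q(b))\in N^L_{E'}(z(a),z(b))+\lambda_0\,\partial^Lg(z(a),z(b)),\label{m2}\\
\gamma(t)\in\partial_xh(t,z(t))\quad\mu\text{-a.e.},\qquad
\supp\mu\subset\{h[z]=\beta\}.\label{m3}
\end{gather}
Here $q(t)=p(t)+\int_{[a,t)}\gamma\,d\mu$ for $t<b$, and
$q(b)=p(b)+\int_{[a,b]}\gamma\,d\mu$.
\end{theorem}

A \emph{multiplier set} is a quadruple $(p,\gamma,\mu,\lambda_0)$ satisfying
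\eqref{m1}--\eqref{m3} with $z=\xb$, $g=l$, $E'=E$, $L=0$ and $\beta=0$. Let
$\M$ be the set of measures $\mu$ that occur in multiplier sets with
$\lambda_0=1$. We assume normality in the Hamiltonian sense.
\begin{itemize}
\item[\bf{[N]}] Every multiplier set with $\lambda_0=0$ has $p=0$ and $\mu=0$.
\end{itemize}
By Theorem \ref{HI} and [N], the set $\M$ is not empty.

\begin{lemma}\label{closure}
Let $z_j\to\xb$ uniformly, where the $z_j$ are trajectories. Let $e_j\to0$, and
let $\xi_j\in E$ tend to $(\xb(a),\xb(b))$. Suppose that $\lambda_j\ge0$,
$\|p_j\|_\infty+|\mu_j|+\lambda_j=1$ and, with $q_j$ defined as above,
\begin{gather*}
(-\dot p_j,\dot z_j)\in\partial^CH(t,z_j,q_j)+e_j\B\quad\text{a.e.},\\
(p_j(a),-q_j(b))\in N_E^L(\xi_j)+\lambda_j\partial^Ll(z_j(a),z_j(b))+e_j\B,\\
\gamma_j(t)\in\partial_xh(t,z_j(t))\quad\mu_j\text{-a.e.},\qquad
\supp\mu_j\subset\{h[z_j]\ge0\}.
\end{gather*}
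Then there is a multiplier set with $\|p\|_\infty+|\mu|+\lambda_0=1$ such that,
along a subsequence, $p_j\to p$ uniformly, $\mu_j\to\mu$ weakly$^*$ and
$\lambda_j\to\lambda_0$.
\end{lemma}

\begin{proof}
The $q_j$ are uniformly bounded, so the $p_j$ are uniformly Lipschitz by
\eqref{ham}. We extract the limits $p$, $\mu$ and $\lambda_0$, which inherit the
normalization. Since $\partial_xh$ has closed graph and convex values, we may
also assume that $\gamma_j\mu_j\to\gamma\mu$ weakly$^*$, with $\gamma$ as in
\eqref{m3} \cite[Proposition 9.2.1]{Vin}. Then $q_j(b)\to q(b)$ and $q_j\to q$
a.e. This gives \eqref{m2}, and the support condition is clear. Finally,
$(\dot p_j,\dot z_j)\to(\dot p,\dot\xb)$ weakly in $L^1$, and
$\partial^CH(t,\cdot,\cdot)$ is upper semicontinuous with compact convex values.
Mazur's lemma gives \eqref{m1}.
\end{proof}

The next lemma is an instance of the familiar principle that normality implies
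metric regularity \cite{Iof}. We give the proof because we need constants that
do not depend on $\beta$.

\begin{lemma}\label{repair}
There are $\eps'\in(0,\eps)$ and $\kappa>0$ with the following property. Let
$\beta\ge0$ be continuous. Let $y$ be an arc with $(y(a),y(b))\in E$,
$\|y-\xb\|_\infty\le\eps'$ and
$$e:=\rho(y)+\max_t\,(h[y]-\beta)^+\le\eps' .$$
Then some $z\in X$ satisfies $h[z]\le\beta$ and $l[z]\le l[y]+\kappa e$.
\end{lemma}

\begin{proof}
For trajectories $x$ and $z$ put
\begin{align*}
\Phi_\beta(x)&=d_E(x(a),x(b))+\max_t\,(h[x]-\beta)^+,\\
\Delta(x,z)&=|(x(a),x(b))-(z(a),z(b))|+\|x-z\|_{L^1}.
\end{align*}
By compactness, the metric $\Delta$ induces uniform convergence on the set of
trajectories. We claim that, for some $\kappa_0$,
\begin{equation}\label{reg}
\Delta(x,\{\Phi_\beta=0\})\le\kappa_0\,\Phi_\beta(x)
\quad\text{for all trajectories $x$ near $\xb$ and all }\beta\ge0 .
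\end{equation}
This implies the lemma. Indeed, for small $\eps'$, Filippov's theorem
\cite[Theorem 3.1.6]{Cla} gives a trajectory $x$ with
$\|x-y\|_\infty\le C\rho(y)$. Then $\Phi_\beta(x)\le Ce$, and we take for $z$ a
point of $\{\Phi_\beta=0\}$ nearest to $x$.

Suppose that \eqref{reg} fails. Then there are trajectories $y_j\to\xb$ and
functions $\beta_j\ge0$ with
$D_j:=\Delta(y_j,\{\Phi_{\beta_j}=0\})>j\,\Phi_{\beta_j}(y_j)$. We have
$D_j\to0$, because $\Phi_{\beta_j}(\xb)=0$. Let $z_j$ minimize
$\Phi_{\beta_j}+\frac2j\Delta(\cdot,y_j)$ over all trajectories. Comparison with
$y_j$ gives $\Delta(z_j,y_j)<D_j/2$. Hence $z_j\to\xb$ and
$\Phi_{\beta_j}(z_j)>0$.

Add a constant scalar state $s$, and put $s_j=\max_t(h[z_j]-\beta_j)^+$. The
pair $(z_j,s_j)$ minimizes
$$d_E(x(a),x(b))+s(b)^++\tfrac2j\Delta(x,y_j)\quad\text{subject to}\quad
h[x]-s\le\beta_j,$$
with free endpoints. Apply Theorem \ref{HI}. The $s$-components of \eqref{m1}
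and \eqref{m2} show that the $s$-component of the adjoint arc vanishes and that
$|\mu_j|\le\lambda_0$, with equality if $s_j>0$. If $\lambda_0=0$, then
$\mu_j=0$ and $p_j(a)=0$, so $p_j=0$ by \eqref{ham} and Gronwall's inequality.
We may therefore take $\lambda_0=1$. The Hamiltonian inclusion then holds with
error $2/j$, and
$$(p_j(a),-q_j(b))\in\partial^Ld_E(z_j(a),z_j(b))+\tfrac2j\B .$$
Each element of $\partial^Ld_E(\xi)$ is a limiting normal to $E$ at a point of
$E$ nearest to $\xi$, and is a unit vector if $\xi\notin E$. Since
$\Phi_{\beta_j}(z_j)>0$, either $s_j>0$ or $(z_j(a),z_j(b))\notin E$. In both
cases $\|p_j\|_\infty+|\mu_j|$ is bounded away from zero. Divide by this
quantity and apply Lemma \ref{closure} with $\lambda_j=0$. The limit
contradicts [N].
\end{proof}

Convexity of the velocity sets lets us replace pieces of a trajectory by
chords. The averaging involved is the one used for discretized differential
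inclusions, as in \cite{DF}.

\begin{lemma}\label{chord}
Let $x$ be a trajectory and $G\subset(a,b)$ an open set with components $I_k$.
Let $y$ and $\eta$ be obtained from $x$ and $h[x]$ by affine interpolation
between the ends of each $I_k$, with no change outside $G$. Then $y$ and $\eta$
are Lipschitz and $\|y-x\|_\infty\le M|G|$. If the graph of $y$ lies in $T$,
then
$$\rho(y)\le k_F(1+M)\sum_k|I_k|^2,\qquad
h[y]\le\eta+k_h(1+M^2)\sum_k|I_k|^2 .$$
\end{lemma}

\begin{proof}
Interpolation does not increase Lipschitz constants. For $s,t\in I_k$ we have
$|x(s)-y(t)|\le M|I_k|$. Hence, for each $t\in I_k$ and almost every $s\in I_k$,
$$\dot x(s)\in F(t,y(t))+k_F(1+M)|I_k|\,\B .$$
The set on the right is closed and convex. It therefore contains the mean of
$\dot x$ over $I_k$, which is $\dot y(t)$. Outside $G$ we have $\dot y=\dot x$
a.e. This proves the first estimate. The second is [A2] applied along each
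chord.
\end{proof}

Finally we recall the \emph{partial balayage} of a measure \cite{GS}, which
spreads it out until its density is at most $c>0$. In one dimension it is
elementary. Let $\mu$ have compact support in $\R$. Choose a continuous function
$\varphi$ with $\varphi''=c-\mu$ in the sense of distributions, let
$\varphi^{**}$ be its convex envelope, and put
$$w=\varphi-\varphi^{**},\qquad \Omega=\{w>0\},\qquad \nu=\mu+w'',\qquad
\Sigma_\mu(c)=\sum_{I}|I|^2 .$$
The sum is over the components $I$ of $\Omega$. Let $\Lambda(t)$ be the length
of the component containing $t$, with $\Lambda=0$ outside $\Omega$. For an atom
of mass $m$, the set $\Omega$ is the interval of length $m/c$ centered at the
atom. Also, $\Sigma_\mu(c)=0$ if and only if $\mu\le c\,dt$.

\begin{lemma}\label{bal}
We have $0\le\nu\le c\,dt$, and $\nu=c\,dt$ on $\Omega$. Moreover:
\begin{itemize}
\item[(i)] Each component $I$ satisfies $\mu(I)=c|I|$ and
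$\int_Iw\le c|I|^3/24$. In particular $|\Omega|\le|\mu|/c$, and $\Omega$ lies
within distance $|\mu|/c$ of $\supp\mu$. All atoms of $\mu$ lie in $\Omega$.
\item[(ii)] $\mu([s,t])\le c\,(t-s+\Lambda(s)+\Lambda(t))$ whenever $s\le t$.
\item[(iii)] If $\eta$ is Lipschitz, and convex on each component of $\Omega$,
then $\int\eta\,d\mu\le\int\eta\,d\nu$.
\end{itemize}
\end{lemma}

\begin{proof}
For fixed $s$, the function
$t\mapsto\varphi^{**}(t+s)+\varphi^{**}(t-s)-cs^2$ is convex and at most
$2\varphi(t)$. It is therefore at most $2\varphi^{**}(t)$. Thus
$0\le(\varphi^{**})''\le c$. Since $\nu=c-(\varphi^{**})''$ and $\varphi^{**}$
is affine on each component of $\Omega$, the first assertions follow. The
components are bounded, because $\varphi^{**}$ grows quadratically.

We have $w\ge0$ and $w''\le c$. At a point $t\notin\Omega$, the function $w$ is
therefore differentiable, with $w'(t)=0$ and $w(t+s)\le cs^2/2$ for all $s$.
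This gives the bound on $\int_Iw$. It also shows that $\mu$ has no atom outside
$\Omega$, and that $\mu$ and $\nu$ give the same mass to any interval with ends
outside $\Omega$. Assertions (i) and (ii) follow. For (iii), integrate by parts:
\[\int\eta\,d(\nu-\mu)=-\sum_I\int_I\eta'w'\,dt=\sum_I\int_Iw\,d\eta'\ge0 .
\qedhere\]
\end{proof}

\section{Rates of Penalization}

Besides the basic hypotheses, [C], [A1], [A2] and [N], we now assume:
\begin{itemize}
\item[\bf{[A3]}] $h(a,\xb(a))<0$ and $h(b,\xb(b))<0$.
\end{itemize}
We call all of these, together with strict minimality, the \emph{standing
hypotheses}.

\begin{theorem}\label{rate}
Under the standing hypotheses there is a constant $C$ such that, for every
penalty $\psi$ and all large $i$,
\begin{equation}\label{main}
i\,\psi(\delta_i)\le C\sqrt{\delta_i}\qquad\text{and}\qquad
0\le\eps_i\le C\delta_i .
\end{equation}
Consequently:
\begin{itemize}
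\item[(a)] If $\psi(s)=(s^+)^r$ with $r>1/2$, then $\eps_i$ and $\delta_i$ are
$O(i^{-2/(2r-1)})$.
\item[(b)] If $\liminf_{s\downarrow0}\psi(s)/\sqrt s>0$, then $x_i=\xb$ and
$\eps_i=0$ for all large $i$.
\end{itemize}
There is a problem satisfying the standing hypotheses for which the rates in
{\rm(a)} are attained, and for which $\eps_i>0$ for all $i$ whenever the
condition in {\rm(b)} fails.
\end{theorem}

The other two theorems concern $\psi(s)=s^+$. We call $(P)$ \emph{fully convex}
if $l$ and $E$ are convex and, for every $t$, both $h(t,\cdot)$ and the graph of
$F(t,\cdot)$ are convex over $\xb(t)+\eps\B$. The last condition holds when $f$
is affine in $(x,u)$ and $S(t)$ is convex.

\begin{theorem}\label{convex}
Let $\psi(s)=s^+$.
\begin{itemize}
\item[(a)] Suppose that $(P)$ is fully convex and satisfies the standing
hypotheses, and let $\mu\in\M$. Then $\eps_i\le C\,\Sigma_\mu(i)$ for large $i$.
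\item[(b)] Let $\mu$ be any measure with compact support in $(a,b)$. There is a
fully convex problem satisfying the standing hypotheses, with $\M=\{\mu\}$, for
which $\eps_i\ge c_0\,\Sigma_\mu(2i)$ for large $i$. Here $c_0>0$ is an absolute
constant.
\item[(c)] In {\rm(a)}, suppose that $0\le d<1$ and $\mu(I)\le C|I|^d$ for all
intervals $I$. Then
$$\eps_i=O\big(i^{-(2-d)/(1-d)}\big).$$
This rate is attained for every $d$.
\end{itemize}
\end{theorem}

To state the last result, let $\mathcal A$ be the set of times that are atoms of
some measure in $\M$. We consider constraints of order at least two.
\begin{itemize}
\item[\bf{[A4]}] The function $h$ is $C^1$, and there is a $C^1$ function $h_1$
with $\partial_th+\langle\nabla_xh,v\rangle=h_1(t,x)$ for all $(t,x)\in T$ and
$v\in F(t,x)$. Put $h_2(t,x,v)=\partial_th_1+\langle\nabla_xh_1,v\rangle$. For
every $t\in\mathcal A$ and every multiplier set with $\lambda_0=1$, the function
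$h_2(t,\xb(t),\cdot)$ is constant on the set of maximizers of
$\langle q(t),\cdot\rangle$ in $F(t,\xb(t))$.
\end{itemize}
The last requirement holds if the maximizing velocity is unique at these times.
It is automatic for constraints of order at least three, since $h_2(t,x,\cdot)$
is then constant on $F(t,x)$. We shall see that under [A4] the number
$\alpha(t)=-\frac{d^2}{dt^2}h(t,\xb(t))$ exists and is nonnegative for
$t\in\mathcal A$. For $\mu\in\M$ define
$$J(\mu)=\frac1{24}\sum_{t\in\mathcal A}\alpha(t)\,\mu(\{t\})^3 .$$
We denote by $\mu_i$ the measure furnished by the necessary conditions for
$(P_i)$, with cost multiplier one. Its density is $i$ where $\eta_i>0$ and $0$
where $\eta_i<0$; see Section \ref{last}.

\begin{theorem}\label{constant}
Let $\psi(s)=s^+$ and assume the standing hypotheses.
\begin{itemize}
\item[(a)] If $\mathcal A$ is empty, then $\eps_i=o(i^{-2})$.
\item[(b)] Under {\rm[A4]}, all limit points of $i^2\eps_i$ lie between
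$\inf_\M J$ and $\sup_\M J$. In particular, if $\M=\{\mu\}$, then
$$\lim_{i\to\infty}i^2\eps_i=\frac1{24}\sum_{t\in\mathcal A}
\alpha(t)\,\mu(\{t\})^3 .$$
\item[(c)] If {\rm[A4]} holds and $(P)$ is fully convex, then
$i^2\eps_i\to\min_\M J$, and every weak$^*$ limit point of $\mu_i$ minimizes $J$
over $\M$.
\end{itemize}
\end{theorem}

\begin{remark}
The sum defining $J$ may have infinitely many terms, as happens for third order
constraints \cite{Rob}. The multiplier may also have a continuous part, which
does not contribute to the limit.
\end{remark}

\begin{remark}\label{needed}
Take $\psi(s)=s^+$ and minimize $-x(b)$ subject to $\dot x=0$, with free
endpoints. For $h=x-|t|$ on $[-1,1]$, only [A2] fails, and $\eps_i=1/(4i)$ for
large $i$. Taking $x-|t|$ as the state gives the same problem with $h=x$ and
$\dot x=-\operatorname{sign}t$. Now only the Lipschitz dependence on $t$ in [A1]
fails. For $h=x-t$ on $[0,1]$, only [A3] fails, and $\eps_i=1/(2i)$.

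Theorem \ref{rate} does hold without [A3], with the same proof, if the
inequalities $h(a,x(a))\le0$ and $h(b,x(b))\le0$ are kept as constraints in
$(P_i)$.
\end{remark}

\section{Proof of Theorem \ref{rate}}

The idea is to cut off each excursion of $\eta_i$ above a given level by a
chord. The cost of doing so is quadratic in the duration of the excursion.

\step{1}{Bound the gap by the violation.}
Since $\xb\in X$, we have $\eps_i\ge0$, that is,
$l[x_i]+i\int\psi(\eta_i)\le l[\xb]$. Every uniform limit point $x$ of $x_i$
therefore satisfies $h[x]\le0$ and $l[x]\le l[\xb]$. By strict minimality,
$x_i\to\xb$, and so $\delta_i\to0$. By [A3], $\eta_i$ is negative at $a$ and $b$
for large $i$.

Put $g=i\psi(\eta_i)$. Lemma \ref{repair} with $y=x_i$ and $\beta=0$ gives
$l[\xb]\le l[x_i]+\kappa\delta_i$. Equivalently,
\begin{equation}\label{calm}
\eps_i+\int_a^bg\,dt\le\kappa\,\delta_i .
\end{equation}
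This proves the second part of \eqref{main}. For the first part we may assume
$\delta_i>0$.

\step{2}{Cut off the excursions.}
For $0\le\theta<\max g$ let
$$G=\{g>\theta\},\qquad\tau(\theta)=|G|,\qquad
A(\theta)=\int_a^b(g-\theta)^+dt .$$
Let $s\ge0$ be the largest number with $i\psi(s)=\theta$. Then
$G=\{\eta_i>s\}$ is an open subset of $(a,b)$, and $\eta_i=s$ at the ends of its
components $I_k$. Apply Lemma \ref{chord} to $x_i$ and $G$, and put
$\beta=\min\{\eta_i^+,s\}$. There is $\tau_0>0$ such that, for large $i$ and
$\tau(\theta)\le\tau_0$, the resulting arc $y$ satisfies
$\|y-\xb\|_\infty\le\eps'$ and
$$\rho(y)+\max_t\,(h[y]-\beta)^+\le C\sum_k|I_k|^2\le\eps' .$$
The arcs $y$ and $x_i$ have the same endpoints. Lemma \ref{repair} gives
$z\in X$ with
$$l[z]\le l[x_i]+C\sum_k|I_k|^2,\qquad
i\psi(h[z])\le i\psi(\beta)=\min\{g,\theta\}.$$
As $x_i$ solves $(P_i)$, comparison with $z$ yields
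\begin{equation}\label{cut}
A(\theta)\le C\sum_k|I_k|^2\qquad\text{whenever }\tau(\theta)\le\tau_0 .
\end{equation}
If $\tau(\theta)>\tau_0$, then \eqref{calm} gives
$A(\theta)\le\kappa\delta_i\le\tau(\theta)^2$ for large $i$. So there is a
constant $C_1$, independent of $\psi$, with $A(\theta)\le C_1\tau(\theta)^2$ at
every level $\theta$.

\step{3}{Integrate over the levels.}
We conclude by the level set argument of De Giorgi and Stampacchia. On
$[0,\max g)$ the function $A$ is positive and Lipschitz, and $A'=-\tau$ a.e.
Hence $(\sqrt A)'\le-1/(2\sqrt{C_1})$ a.e. Integrating and using \eqref{calm},
$$i\psi(\delta_i)=\max g\le2\sqrt{C_1A(0)}\le2\sqrt{C_1\kappa\,\delta_i}.$$
This proves \eqref{main}, and (a) follows. Under the condition in (b) we get
$\delta_i=0$ for large $i$, since $\delta_i\to0$. Then $x_i$ is admissible for
$(P)$, and so $x_i=\xb$.

\step{4}{Show sharpness.}
On $[-1,1]$, minimize $-x(1)$ subject to $\dot x=0$ and $x-t^2\le0$, with free
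endpoints. The solution is $\xb=0$. Every multiplier set has $p=0$ and
$|\mu|=\lambda_0$, so the standing hypotheses hold with $\eps=1$. We have
$$\eps_i=\max_{0\le x\le1}\Big\{x-i\int_{-1}^1\psi(x-t^2)\,dt\Big\}.$$
For $\psi(s)=(s^+)^r$ the integral is a constant multiple of $x^{r+1/2}$, so the
rates in (a) are attained. For any penalty it is at most $2\sqrt x\,\psi(x)$.
Hence $\eps_i>0$ for all $i$ if $\liminf_{s\downarrow0}\psi(s)/\sqrt s=0$. \qed

\section{Proof of Theorem \ref{convex}}

\step{1}{Derive a Lagrangian inequality.}
Let $(p,\gamma,\mu,1)$ be a multiplier set. Let $y$ be an arc with graph in $T$
and $(y(a),y(b))\in E$, and put $\xi=y-\xb$. Full convexity makes $H$ concave in
$x$. By \eqref{ham} and the statement following it,
$H(t,y,q)\le\langle q,\dot\xb\rangle-\langle\dot p,\xi\rangle$ a.e. Therefore
$$\langle q,\dot\xi\rangle+\langle\dot p,\xi\rangle\le
|q|\,d_{F(t,y)}(\dot y)\quad\text{a.e.}$$
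Convexity and \eqref{m3} give $\langle\gamma,\xi\rangle\le h[y]$ $\mu$-a.e.
Using \eqref{m2} and integrating by parts,
\begin{equation}\label{lag}
l[\xb]-l[y]\le\langle q(b),\xi(b)\rangle-\langle p(a),\xi(a)\rangle
\le\|q\|_\infty\,\rho(y)+\int h[y]\,d\mu .
\end{equation}

\step{2}{Prove the upper bound.}
Take $\Omega$ and $\nu$ as in Lemma \ref{bal}, with $c=i$. By [A3], the closure
of $\Omega$ lies in $(a,b)$ for large $i$. On the closure of each component of
$\Omega$, replace $\eta_i$ by its convex envelope on that interval. Call the
resulting function $\eta$. It is the function that Lemma \ref{chord} associates
with $x_i$ and the open set $G=\{\eta<\eta_i\}\subset\Omega$. Let $y$ be the
corresponding arc. Its graph lies in $T$ for large $i$, and
$$\rho(y)\le C\Sigma_\mu(i),\qquad h[y]\le\eta+C\Sigma_\mu(i).$$
By Lemma \ref{bal}(iii),
$\int\eta\,d\mu\le\int\eta\,d\nu\le i\int\eta_i^+dt$. Since $l[y]=l[x_i]$,
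inequality \eqref{lag} gives
$$\eps_i=l[\xb]-l[x_i]-i\int_a^b\eta_i^+dt\le C\Sigma_\mu(i).$$
This is (a).

\step{3}{Construct a problem with a prescribed multiplier.}
Let $\mu$ be as in (b). Put $m(t)=\mu((-\infty,t))$ and
$$L(t,v)=\sup_{s\in\R}\{m(s)v-|t-s|\},\qquad D(t,v)=L(t,v)-m(t)v\ge0 .$$
The function $L$ is Lipschitz and convex in $v$, and $|L(t,v)|\le|\mu||v|$. Only
points with $|s-t|\le|\mu||v|$ matter in the supremum. Hence $L(t,\cdot)$ has
derivative $m(t)$ at $v=0$ whenever $t$ is not an atom of $\mu$.

Choose $\phi\in C_c^\infty(\R)$ that is nonnegative, vanishes on $\supp\mu$ and
is positive at $a$ and $b$. With state $x=(\xi,\omega)$ and control $u=(v,v')$,
consider the problem
$$\left\{\begin{array}{l}
\text{Minimize } \omega(b)-|\mu|\,\xi(b)\\
\text{subject to}\\
\quad\dot\xi=v,\quad\dot\omega=v',\quad \xi(a)=\omega(a)=0,\\
\quad |v|\le1,\quad L(t,v)+\xi^2\le v'\le|\mu|+2,\\
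\quad \xi(t)-\phi(t)\le0 .
\end{array}\right.$$
Integration by parts shows that the cost of a process is at least
\begin{equation}\label{cost}
\int_a^b\big(D(t,\dot\xi)+\xi^2\big)\,dt-\int\xi\,d\mu ,
\end{equation}
with equality exactly when $v'=L(t,v)+\xi^2$ a.e. Admissible arcs have $\xi\le0$
on $\supp\mu$, so $\xb=0$ is the only optimal arc. With $\eps=1$ the problem is
fully convex and satisfies [C] and [A1]--[A3].

Let $(p,\gamma,\mu',\lambda_0)$ be a multiplier set, and write $q=(q_1,q_2)$.
Since $H$ and $h$ do not depend on $\omega$, we have $q_2\equiv-\lambda_0$. Then
$H(t,x,q)=H(t,0,q)-\lambda_0\xi^2$, whence $\dot p=0$. By \eqref{ham}, $v=0$
maximizes $q_1(t)v-\lambda_0L(t,v)$ on $[-1,1]$. Thus $q_1=\lambda_0m$ a.e. Both
$\mu$ and $\mu'$ vanish near $a$ and $b$. It follows that $p=(0,-\lambda_0)$ and
$\mu'=\lambda_0\mu$. Hence [N] holds and $\M=\{\mu\}$.

\step{4}{Prove the lower bound.}
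Take $\Omega$ and $\nu$ as in Lemma \ref{bal}, with $c=2i$. Call a component $I$
of $\Omega$ \emph{good} if every component $I'$ satisfies
$|I'|\le\max\{2|I|,\dist(I,I')\}$.

From a component $I$ that is not good we can pass to a component $I'$ with
$|I'|>2|I|$ and $\dist(I,I')<|I'|$. Every point of $I$ is then within
$\frac32|I'|$ of $I'$. After finitely many such steps we reach a good component
$I^*$, and every point of $I$ is within $3|I^*|$ of $I^*$. The components that
lead to a given $I^*$ thus have total length at most $7|I^*|$, and none is
longer than $I^*$. Therefore
\begin{equation}\label{good}
\Sigma_\mu(c)\le7\sum_{I\text{ good}}|I|^2 .
\end{equation}

Let $I$ be good and $t\in I$. For every $s$ we have $\Lambda(s)\le2|I|+|s-t|$.
By Lemma \ref{bal}(ii), the closed interval between $s$ and $t$ has $\mu$-mass
at most
\begin{equation}\label{mass}
c\,(2|s-t|+3|I|).
\end{equation}
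Put $\theta=1/2000$ and $\sigma=6\theta|I|$, and let $|v|\le\theta/c$. By
\eqref{mass}, the quantity $(m(s)-m(t))v-|t-s|$ can be positive only if
$|s-t|\le\sigma$. Hence
$$D(t,v)\le\frac\theta c\,\mu([t-\sigma,t+\sigma]).$$
By \eqref{mass} at the midpoint of $I$, the $\sigma$-neighborhood of $I$ has
mass at most $10c|I|$.

Define $\xi(t)=(\theta/c)\dist(t,\R\setminus I)$ on each good component $I$, and
$\xi=0$ elsewhere. Take $v=\dot\xi$ and $v'=L(t,v)+\xi^2$. For large $i$ this
gives an element of $X$. On a good component, Fubini's theorem gives
$$\int_ID(t,\dot\xi)\,dt\le\frac\theta c\cdot2\sigma\cdot10c|I|
=120\,\theta^2|I|^2 .$$
We also have $i\int_I\xi\,dt=\theta|I|^2/8$, and
$\int_I\xi^2dt\le\theta^2|I|^2$ for large $i$. Lemma \ref{bal}(iii), applied to
$-\xi$, gives
$$\int\xi\,d\mu\ge\int\xi\,d\nu=\frac\theta4\sum_{I\text{ good}}|I|^2 .$$
Since $(\xi-\phi)^+\le\xi$, it follows from \eqref{cost} and \eqref{good} that
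$$\eps_i\ge\Big(\frac\theta8-121\,\theta^2\Big)\sum_{I\text{ good}}|I|^2
\ge\frac\theta{112}\,\Sigma_\mu(2i).$$
This is (b).

\step{5}{Evaluate $\Sigma_\mu$ in dimension $d$.}
Suppose that $\mu(I)\le C|I|^d$ for all intervals. By Lemma \ref{bal}(i), the
components of $\Omega$ have length $O(c^{-1/(1-d)})$ and total length $O(1/c)$.
This gives the bound in (c).

For $d=0$ the rate is attained by an atom. For $0<d<1$, take the natural measure
on a self-similar Cantor set of dimension $d$. It satisfies the bound above, and
also $\mu([t-\sigma,t+\sigma])\ge c_1\sigma^d$ for $t\in\supp\mu$ and
$\sigma\le1$. For large $c$, define $\sigma$ by $c_1\sigma^d=4c\sigma$. By Lemma
\ref{bal}(ii), every point of $\supp\mu$ is within $\sigma$ of a component of
length at least $\sigma$. Each component has length $O(\sigma)$, so its
$\sigma$-neighborhood has mass $O(\sigma^d)$. There are therefore at least
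$\sigma^{-d}/C$ components of length at least $\sigma$, and
$\Sigma_\mu(c)\ge\sigma^{2-d}/C$. Now apply (b). \qed

\section{Proof of Theorem \ref{constant}}\label{last}

Put $\Pi_i=\int_a^b\eta_i^+dt$. In this section an \emph{excursion} is a
component of $\{\eta_i>0\}$.

\step{1}{Study the multipliers of $(P_i)$.}
For large $i$, apply Theorem \ref{HI} to $x_i$, with $L=ih^+$ and with a
constant $\beta$ so large that the constraint is inactive. Denote the adjoint
arc by $q_i$ and the cost multiplier by $\lambda_i$. As in \cite{BdP11}, the max
rule writes the selection of $\partial_x^CL$ as $i\theta_i\gamma_i$, with
$\theta_i$ and $\gamma_i$ measurable. Here
$\gamma_i(t)\in\partial_xh(t,x_i(t))$, and $\theta_i(t)\in[0,1]$ equals $1$
where $\eta_i>0$ and $0$ where $\eta_i<0$. Put
$$\mu_i=\lambda_i\,i\,\theta_i\,dt,\qquad
p_i(t)=q_i(t)-\int_a^t\gamma_i\,d\mu_i .$$
After normalization Lemma \ref{closure} applies, and by [N] the $\lambda_i$ stay
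away from zero. We rescale so that $\lambda_i=1$. Then $\|p_i\|_\infty+|\mu_i|$
is bounded. Every sequence $i\to\infty$ has a subsequence along which $p_i\to p$
uniformly and $\mu_i\to\mu$ weakly$^*$, for some multiplier set
$(p,\gamma,\mu,1)$. We call such a subsequence \emph{convergent}.

Each excursion $I$ satisfies $i|I|=\mu_i(I)$, so the excursions have total
length $O(1/i)$. Along a convergent subsequence,
\begin{equation}\label{shrink}
\limsup\mu_i(I_i)\le\mu(\{t\})\quad
\text{if both ends of the intervals $I_i$ tend to $t$.}
\end{equation}

\step{2}{Express the gap through $\Pi_i$.}
We have $\eps_i=\max_{x\in X}\{l[\xb]-l[x]-i\int h[x]^+dt\}$. This is a convex
function of $i$ that tends to zero, and $-\Pi_i$ is a subgradient of it. Hence
\begin{equation}\label{deriv}
\eps_j\ge\eps_i-(j-i)\Pi_i,\qquad \eps_i=\int_i^\infty\Pi_j\,dj .
\end{equation}
By \eqref{cut} at the level $\theta=0$,
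$$i^3\Pi_i\le C\sum_I\mu_i(I)^2\le C\max_I\mu_i(I),$$
where $I$ runs over the excursions. If $\mathcal A$ is empty, the right side
tends to zero by \eqref{shrink}. Together with \eqref{deriv}, this proves (a).

\step{3}{Identify the second derivative near an atom.}
Assume [A4]. For any trajectory $x$, the function $h[x]$ has a Lipschitz
derivative. Its second derivative equals $h_2(t,x,\dot x)$ a.e., and is bounded
uniformly in $x$.

Fix $t_0\in\mathcal A$ and a convergent subsequence. Let $-\alpha_0$ be the
constant value of $h_2$ given by [A4] for $t_0$ and the limiting multiplier set.
We claim that for every $\sigma>0$ there is an open interval $U\ni t_0$ such
that
\begin{equation}\label{curv}
|\ddot\eta_i+\alpha_0|\le\sigma\quad
\text{a.e. in $U$, for all large $i$ in the subsequence.}
\end{equation}
Otherwise, along a further subsequence, there are times $s_i\to t_0$ at which
$v_i=\dot x_i(s_i)$ maximizes $\langle q_i(s_i),\cdot\rangle$ on
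$F(s_i,x_i(s_i))$ and
$$|h_2(s_i,x_i(s_i),v_i)+\alpha_0|>\sigma .$$
We may assume that $v_i\to v$ and that the restrictions of $\mu_i$ to $[a,s_i)$
converge weakly$^*$. Their limit is the restriction of $\mu$ to $[a,t_0)$ plus
an atom at $t_0$, of some mass $m\ge0$. Since $\nabla_xh$ is continuous,
$$q_i(s_i)\to q(t_0)+m\nabla_xh(t_0,\xb(t_0)).$$
The velocity $v$ maximizes the scalar product with this vector on
$F(t_0,\xb(t_0))$. By [A4], $\langle\nabla_xh,\cdot\rangle$ is constant on that
set, so $v$ also maximizes $\langle q(t_0),\cdot\rangle$. Hence
$h_2(t_0,\xb(t_0),v)=-\alpha_0$, a contradiction.

The same argument applies with $(\xb,p,\mu)$ in place of $(x_i,p_i,\mu_i)$. It
shows that the second derivative of $h[\xb]$ has essential limit $-\alpha_0$ at
$t_0$. Thus $\alpha(t_0)$ exists and equals $\alpha_0$. It is nonnegative,
because $t_0$ is an interior maximum point of $h[\xb]$.

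\step{4}{Sum over the excursions.}
We show that, along a convergent subsequence,
\begin{equation}\label{limit}
i^3\Pi_i\to2J(\mu).
\end{equation}
On an excursion $I=(s,s')$ we have
$\int_I\eta_i\,dt=-\frac12\int_I(t-s)(s'-t)\,\ddot\eta_i(t)\,dt$. Hence
\begin{equation}\label{exc}
i^3\int_I\eta_i\,dt=\frac1{12}\,\alpha_I\,\mu_i(I)^3,
\end{equation}
where $\alpha_I$ is a weighted mean of $-\ddot\eta_i$ over $I$.

Fix $\sigma\in(0,1)$, and let $t_1,\dots,t_N$ be the atoms of $\mu$ of mass at
least $\sigma$. Choose disjoint intervals $U_k\ni t_k$ as in \eqref{curv}. If
$\alpha(t_k)>0$, take $U_k$ so small that $\eta_i$ is strictly concave on it for
large $i$. There are three kinds of excursions.

Those not contained in any $U_k$ have $\mu_i(I)\le\sigma$ for large $i$, by
\eqref{shrink}. By \eqref{exc} they contribute at most $C\sigma^2$ to
$i^3\Pi_i$. Those contained in some $U_k$ with $\alpha(t_k)=0$ contribute at
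most $\sigma|\mu_i|^3$ in total.

Now let $\alpha(t_k)>0$. By strict concavity, the restriction of $\mu_i$ to
$U_k$ is carried by a single excursion $I_i$, whose length tends to zero. For
every open interval $U\ni t_k$ we have $\liminf\mu_i(U)\ge\mu(\{t_k\})>0$. So
the ends of $I_i$ tend to $t_k$ and, with \eqref{shrink},
$\mu_i(I_i)\to\mu(\{t_k\})$. Also $|\alpha_{I_i}-\alpha(t_k)|\le\sigma$ for
large $i$.

Finally, the atoms of mass less than $\sigma$ contribute at most $C\sigma^2$ to
$J(\mu)$. Altogether, $\limsup|i^3\Pi_i-2J(\mu)|\le C\sigma$, with $C$
independent of $\sigma$. This proves \eqref{limit}. All limit points of
$i^3\Pi_i$ therefore lie between $2\inf_\M J$ and $2\sup_\M J$, and (b) follows
from \eqref{deriv}.

\step{5}{Treat the fully convex case.}
Let $\mu'\in\M$ be arbitrary. Take $w$, $\Omega$ and $\nu$ as in Lemma
\ref{bal}, for $\mu'$ and $c=i$. Inequality \eqref{lag} with $y=x_i$ gives, for
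large $i$,
$$\eps_i\le\int\eta_i\,d\mu'-i\Pi_i\le\int\eta_i\,d(\mu'-\nu)
=-\int_\Omega w\,\ddot\eta_i\,dt .$$
Each component $I$ of $\Omega$ satisfies $i^2\int_Iw\le\mu'(I)^3/24$.

Fix $\sigma>0$ and a convergent subsequence. The component containing a given
atom $t$ of $\mu'$ shrinks to $t$, and its mass tends to $\mu'(\{t\})$. On it
$-\ddot\eta_i\le\alpha(t)+o(1)$, by \eqref{curv}. The components that contain no
atom of mass at least $\sigma$ have mass at most $2\sigma$ for large $i$. They
contribute at most $C\sigma^2$ to the bound for $i^2\eps_i$. Letting
$\sigma\to0$, we obtain $\limsup i^2\eps_i\le J(\mu')$. As the subsequence and
$\mu'$ were arbitrary, (b) now gives $i^2\eps_i\to J_*:=\inf_\M J$.

Take $j=\theta i$ in \eqref{deriv}, with $\theta>0$. This gives
$$\liminf_{i\to\infty}\,(\theta-1)\,i^3\Pi_i\ge(1-\theta^{-2})J_* .$$
Dividing by $\theta-1$ and letting $\theta\to1$ from either side, we find that
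$i^3\Pi_i\to2J_*$. By Step 1 and \eqref{limit}, every weak$^*$ limit point $\mu$
of $\mu_i$ belongs to $\M$ and has $J(\mu)=J_*$. In particular the infimum is
attained. This proves (c). \qed

\end{document}
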